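# DAG Layering with Dummy Nodes in Polynomial Time, Relaxing Only the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAG layering problem asks for a layering of a directed acyclic graph with height at most $H$, total edge span at most $S$ and width at most $W$, dummy nodes included. It is NP-complete already for $W=2$. Assuming that every node and every edge has width at least 1, we give a deterministic algorithm that either proves the instance infeasible or finds a layering with height at most $H$, total span at most $S$ and width $W^{O(W^2)}$. Its running time is a polynomial whose degree does not depend on $W$. Two of the three bounds are thus met exactly, and the loss in the third is independent of the size of the graph. The same holds when two given nodes must share a layer or appear in a given order.

## 1 Introduction

A hierarchical drawing in the framework of Sugiyama et al. [15] begins by assigning the nodes to layers so that all edges point downwards. An edge that passes through a layer is represented there by a dummy node. This first step largely determines the height of the drawing, its width and the lengths of its edges.

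The classical algorithms each control some of these quantities. Longest-path layering minimizes the height. The Coffman–Graham algorithm [3] limits the number of real nodes in a layer. Gansner et al. [6] minimize the total edge span by linear programming. None of them bounds the width once dummy nodes are counted, and imposing such a bound is NP-hard [1]. Healy and Nikolov [7] combined the three requirements in one problem and attacked it by branch-and-cut. Later work has supplied heuristics [13] and further exact models [8,12].

We show that, when nodes and edges have width at least 1, a polynomial-time algorithm can meet the height and span bounds exactly while keeping the width below a function of $W$ alone. In particular, it uses no more dummy nodes than an optimal solution of the integer program in [7]. We know of no earlier polynomial-time algorithm that meets an arbitrary feasible height bound with a width guarantee independent of the graph size, even with spans ignored.

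The closest earlier results concern graph bandwidth. Saxe [14] recognizes bandwidth $k$ by a sweep that takes time $2^{O(k)}n^{k+1}$. Dregi and Lokshtanov [4] lay out trees of bandwidth $k$ with bandwidth $k^{O(k)}$ in polynomial time. Chudnovsky, Lokshtanov and Nevo [2] obtain a doubly exponential bound for all graphs in fixed-parameter time. Like us, they use connected pieces with small boundaries. A bandwidth approximation may stretch and fold the layout by any factor that depends on $k$. Here we cannot afford one extra layer or one extra dummy node.

Our algorithm splits the graph recursively into so few pieces at a time that a sweep like Saxe's is affordable at every split. The sweep stores geometrically rounded numbers, a familiar device in approximation schemes [11,16]. To make the result exact, we round the *displacement from an optimal solution of a linear program*. Shrinking this displacement slightly then absorbs all rounding errors without violating a constraint or increasing the span.

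Section 2 states the problem and the results. Section 3 builds the decomposition and the linear program. Section 4 describes the algorithm and proves the theorems, and Section 5 concludes.

## 2 The Layering Problem

Let $G=(V,E)$ be a DAG without parallel edges, and put $n=|V|+|E|$. Every node and edge has a rational width, and **all widths are at least 1**. Positive widths can always be scaled to satisfy this, in which case $W$ is measured in units of the smallest width.

**Definition 1.** A *layering* is a map $x:V\to\mathbb Z$ with $x_u>x_v$ for every edge $(u,v)$. This edge has *span* $x_u-x_v$, and it places a *dummy node* of its own width in each layer strictly between its ends. The sum of the spans is $\operatorname{span}(x)$. The *height* of $x$ is $\max x-\min x+1$. Its *width* is the largest total width of the real and dummy nodes in one layer.

**DAG Layering** [7].
*Instance:* A DAG with widths, and integers $H$, $S$ and $W\ge2$.
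*Question:* Does some layering have height at most $H$, total span at most $S$ and width at most $W$?

A routine reduction from 3-Partition shows that the problem is NP-complete for unit widths and $W=2$. Let $a_1,\dots,a_{3p}\in(B/4,B/2)$ have sum $pB$. Take a directed path on $H=p(B+1)-1$ nodes and give every $(B+1)$-th node a twin with the same neighbours. Add disjoint directed paths on $a_1,\dots,a_{3p}$ nodes, and let $S$ be large. The first component leaves $p$ runs of $B$ layers with one free place each, and every added path must fit inside one run. Some relaxation is therefore necessary unless P = NP.

**Theorem 1.** *Suppose that all node and edge widths are at least 1. There is a deterministic polynomial-time algorithm that either correctly reports that an instance of DAG Layering has no solution, or returns a layering with height at most $H$, total span at most $S$ and width $W^{O(W^2)}$.*

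*More generally, for each integer $d$ with $1\le d\le W^2$, width $W^{O(d)}$ can be achieved in time $n^{O(W^2/d)}$, apart from reading the input.*

All constants in $O(\cdot)$ are absolute. The first statement is the case $d=W^2$.

Healy and Nikolov derive their cutting planes from two variants in which nodes $u$ and $v$ are also given. *Same-Layer DAG Layering* requires $x_u=x_v$, and *Above DAG Layering* requires $x_u>x_v$.

**Theorem 2.** *Under the same assumption on widths, Theorem 1 holds for both variants, and the returned layering satisfies the additional requirement.*

## 3 A Linear Model of the Layering Problem

We reject the instance if a node is wider than $W$. An edge wider than $W$ is called *rigid*, and the other edges are *free*. From now on a layering must give every rigid edge span 1.

A layering is *narrow* if each layer has at most $W$ real and dummy nodes. Every layering of width at most $W$ is narrow. Conversely, a layering with at most $r$ nodes per layer has width at most $rW$. It therefore suffices to count nodes. Layers without real nodes can be deleted, so we may assume $H\le|V|$.

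If $n<W^{2d}$, we minimize the span subject to the edge constraints and $1\le x_v\le H$. This is a linear program with integer difference constraints, so it has an integer optimum if it is feasible. That optimum has at most $n<W^{2d}$ nodes per layer, as required.

Otherwise put $M=\lceil n^{1/d}\rceil$. Then
$$d\le W^2\le M\qquad\text{and}\qquad n\le M^d\le3n.$$
A computation is *efficient* if it takes time $M^{O(W^2)}n^{O(1)}$, which is $n^{O(W^2/d)}$.

A graph with a narrow layering has maximum degree at most $2W$. It also has treewidth at most $2W-1$, because pairs of consecutive layers give a path decomposition of a subdivision. In time $2^{O(W)}n$, Korhonen's algorithm [9] either refutes this treewidth bound or finds a tree decomposition with bags of size at most $4W$. We reject if either test fails, and otherwise fix such a decomposition and root it. Put $k=8W$.

Until Section 4.3, $G$ denotes one connected component with at least two edges, while $n$ and $M$ keep their values. Up to two nodes may be *pinned* to prescribed layers. A *solution* is a narrow layering with values in $\{1,\dots,H\}$ that respects the pins. Paths and connectivity in $G$ ignore edge directions.

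### 3.1 Pieces and Joints

A *piece* is a connected subgraph $P$ with $L\ge1$ edges, together with a nonempty set $T$ of at most $k$ of its nodes, called *terminals*. It is a *leaf* if it consists of one edge whose ends are both terminals. Put $s=\lceil L/M\rceil$. We add the subscript $P$ when the piece needs to be named.

A set $I\subseteq V(P)$ is a *stretch set* if every edge of $P$ with exactly one end in $I$ is free and points out of $I$. Let $\partial I$ be the set of these edges. Adding the indicator vector $\mathbf 1_I$ to a layering of $P$ gives a layering whose span is larger by $|\partial I|$.

We first show that a few edges suffice for all stretching. The proof uses the cut-covering lemma of Kratsch and Wahlström [10]: for every digraph and every vertex set $Y$, some set of $O(|Y|^3)$ vertices contains a minimum $(A,B)$-vertex cut for all $A,B\subseteq Y$. Cuts are allowed to meet $A\cup B$. Only the existence of this set is needed.

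**Lemma 1.** *For any piece we can efficiently find a set $F$ of at most $f=O(W^6)$ free edges with the following property. For every stretch set $I$ with $|\partial I|\le W$, there is a stretch set $I'$ with*
$$I'\cap T=I\cap T,\qquad \partial I'\subseteq F,\qquad |\partial I'|\le|\partial I|.$$

*Proof.* For $A\subseteq T$, let $\kappa_F(A)$ be the least $|\partial I|$ over stretch sets with $I\cap T=A$ and $\partial I\subseteq F$. Set it to $W+1$ if no such set has $|\partial I|\le W$. Each value is one minimum-cut computation.

Start with all free edges in $F$, and delete edges as long as none of the at most $2^k$ values changes. The required property is preserved. At the end, each $e\in F$ belongs to every minimizing $\partial I$ for some $A$ with $\kappa_F(A)\le W$.

To bound $|F|$, form a digraph with $W+1$ copies of every node. For each edge $e=(u,v)$, add all arcs from copies of $v$ to copies of $u$. If $e\notin F$, add the opposite arcs too. If $e\in F$, add instead a vertex $e$, with arcs from the copies of $u$ and to the copies of $v$.

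Consider vertex cuts from the copies of $A$ to the copies of $T\setminus A$. Every $\partial I$ in the definition of $\kappa_F(A)$ is such a cut. A minimum cut of size at most $W$ contains no copy of a node, since another copy would survive. The nodes still reachable from $A$ then form a stretch set $I$ with $I\cap T=A$ and $\partial I$ inside the cut. So when $\kappa_F(A)\le W$, the minimum cuts are exactly the minimizing sets $\partial I$.

The cut-covering set for the at most $k(W+1)$ copies of terminals must therefore contain all of $F$. ∎

The edges of $F$ are the *joints* of $P$.

For a nonempty $X\subseteq V(P)$, an *$X$-bridge* is either an edge with both ends in $X$, or a component of $P-X$ together with its incident edges and their ends. Its *attachments* are its nodes in $X$. The bridges partition $E(P)$. In a layering, a bridge *owns* its nodes outside $X$ and the dummy nodes on its edges.

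Any two attachments of a bridge are joined within it by a path with no internal node in $X$. Hence:

> (∗) A bridge with attachments strictly below and strictly above a layer owns a node in that layer.

**Lemma 2.** *For any piece we can efficiently find a set $X$ of $M^{O(1)}$ nodes, containing the terminals and the ends of the joints, such that:*

1. *every $X$-bridge has at most $s$ edges and at most $k$ attachments;*
2. *in every narrow layering of $P$, any $s$ consecutive layers contain at most $q=W^{O(1)}$ nodes of $X$.*

*Proof.* If $L=1$, take $X=V(P)$. Otherwise let $T_0$ consist of the terminals and the ends of the joints. Call $X\supseteq T_0$ *good* if it satisfies statement 1.

*Step 1: a good set.* We use closure under lowest common ancestors, as in protrusion decompositions [5]. Closing a set of marked bags in this way at most doubles its size, and each component of unmarked bags then has at most two marked neighbours. The bridges of the union of the marked bags therefore have at most $k$ attachments.

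Marking one bag for each node of a set $Y$ gives a set $\operatorname{cl}(Y)\supseteq Y$ of size at most $k|Y|$, all of whose bridges have at most $k$ attachments.

To obtain a good set, repeatedly mark a lowest bag whose subtree contains more than $s/(2W)$ remaining nodes of $P$, and discard those nodes. This marks at most $4WM$ bags. Mark also a bag for each node of $T_0$, take the closure, and let $X$ consist of the nodes of $P$ in marked bags. Each component of $P-X$ has at most $s/(2W)$ nodes, so its bridge has at most $s$ edges. Thus $X$ is good and $|X|=M^{O(1)}$.

*Step 2: local improvement.* Consider $Y=T_0\cup Y'$, where $Y'\subseteq X$ and $|Y'|\le2Wk$. Let $N$ be the set of nodes of the $Y$-bridges with at most $s$ edges, and put
$$X'=(X\setminus N)\cup(\operatorname{cl}(Y)\cap N).$$
This set contains $Y$. It agrees with $\operatorname{cl}(Y)$ on each $Y$-bridge with at most $s$ edges, and with $X$ on every other $Y$-bridge. So $X'$ is good.

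Replace $X$ by $X'$ whenever this makes it smaller. There are $M^{O(W^2)}$ choices of $Y$, so the process is efficient. When it stops, $|X\cap N|\le k|Y|$ for every choice.

*Step 3: statement 2.* Fix a narrow layering and a window of layers $[t_1,t_2]$ with $t_2-t_1\le s/W^2$. At most $W^2$ edges pass between two adjacent layers, so at most $s$ edges lie within the window.

Let $Y'$ consist of the nodes of $X$ in layers $t_1$ and $t_2$, together with the attachments of the $X$-bridges that own a node in these layers. Then $|Y'|\le2Wk$.

Let $v\in X\setminus Y$ lie in the window. We claim that its $Y$-bridge stays in the window. Otherwise a path from $v$, with no internal node in $Y$, passes through a real or dummy node of layer $t_1$ or $t_2$. That node is not in $Y$, so it is not in $X$, and some $X$-bridge owns it. The path entered this bridge through an attachment, which belongs to $Y$. This is a contradiction.

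Hence $v\in N$, and the window contains at most $(k+1)|Y|$ nodes of $X$. Any $s$ consecutive layers are covered by $W^2$ windows, so $q=W^2(k+1)(k+2f+2Wk)$ suffices. ∎

We now build a hierarchy. Its root is $G$, whose terminals are the pinned nodes, or one arbitrary node if there are no pins. The *children* of a non-leaf piece are its $X$-bridges, with their attachments as terminals. Each joint is a leaf child, and the other children are called *ordinary*.

A piece meets the remaining edges of $G$ only in its terminals. Pieces at depth $d$ have one edge, and pieces at depth $d+1$ are leaves.

### 3.2 The Linear Program

We give each edge a *cap* $c_e$. The joints of the root have cap $H$. For an ordinary child $C$ of $P$, we give cap $L_P$ to the edge of $C$ if $C$ is a leaf, and to the joints of $C$ otherwise. Every edge receives exactly one cap. Write $c(P)$ for the sum of the caps in $P$.

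A piece $Q$ has at most $2W|X_Q|=M^{O(1)}$ children, so it assigns the cap $L_Q$ to $M^{O(1)}$ edges. The values $L_Q$ over the non-leaf pieces at or below $P$ sum to at most $(d+1)L_P$. We can therefore fix an integer $R=M^{O(1)}$, with $R\ge M$, that bounds every $|X_P|$ and every number of children, and for which
$$c(C)\le RL_P\le R^2s_P\qquad\text{for every ordinary child $C$ of $P$.}\tag{1}$$

The next lemma shows that the caps cost nothing in height or span. For a function $x$ and a node set $A$, let $[x(A)]$ be the interval from $\min_A x$ to $\max_A x$.

**Lemma 3.** *For every solution $x^*$ there is a layering $\tilde x$ with values in $\{1,\dots,H\}$ that respects the pins, has $\operatorname{span}(\tilde x)\le\operatorname{span}(x^*)$, and gives each edge $e$ span at most $c_e$. Moreover, every non-leaf piece $P$ has a narrow layering $h$ with values in $[0,L]$ such that:*

1. *$\tilde x-h$ is constant on the terminals of each ordinary child;*
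2. *for every $v\in X$, the value $\tilde x_v$ is within distance $L$ of $[\tilde x(T)]$.*

*Proof.* Start from $x^*$ and process the non-leaf pieces from the root downwards. We maintain that the current layering $x$ is narrow on a piece when that piece is reached.

On reaching $P$, consider the layers $t$ in $[x(V(P))]$ that contain no real node of $P$. For each of them, $I_t=\{v\in V(P):x_v>t\}$ is a stretch set with $|\partial I_t|\le W$. Deleting these layers gives the narrow layering
$$x^\circ=x-\sum_t\mathbf 1_{I_t}$$
of $P$. Let $h=x^\circ-\min x^\circ$. Its values are at most $|V(P)|-1\le L$.

Choose sets $I'_t$ by Lemma 1, taking $I'_t=\emptyset$ if $I_t$ misses $T$, and $I'_t=V(P)$ if $I_t$ contains $T$. Replace $x$ on $P$ by
$$x^\circ+\sum_t\mathbf 1_{I'_t}.$$
This fixes the terminals, does not increase the span, and keeps $P$ within its previous range of layers.

An ordinary child is connected and contains no joint of $P$, so the new layering equals $h$ plus a constant on it. The child is therefore narrow, and its range has length at most $L$. Later steps fix $X$ and do not enlarge this range. This proves statement 1 and the caps.

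For statement 2, let $a$ and $b$ be the lowest and highest terminals. If $a\in I'_t$, then $I'_t=V(P)$. If $b\notin I'_t$, then $I'_t=\emptyset$. The amount added to $x^\circ$ at any node thus lies between the amounts added at $a$ and at $b$. Since $x^\circ$ varies by at most $L$, the statement follows. ∎

Add an origin $o$ with $x_o=0$, and consider the linear program
$$\min\ \sum_{(u,v)\in E}(x_u-x_v)$$
subject to the following *constraints of $e$*, for each edge $e=(u,v)$:
$$1\le x_u-x_v\le c_e,\qquad 1\le x_u-x_o\le H,\qquad 1\le x_v-x_o\le H.\tag{2}$$
For a rigid edge or a pinned end, the corresponding pair of bounds is tightened to the prescribed value.

If the program is infeasible, Lemma 3 shows that there is no solution. Otherwise we compute an integer optimum $z$ and an optimal dual solution. Duality gives the identity
$$\operatorname{span}(x)=\operatorname{span}(z)+\sum_{e\in E}r_e(x)\qquad\text{for all real }x,\tag{3}$$
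where $r_e$ is a nonnegative combination of the slacks of those constraints of $e$ that are tight at $z$.

If $x$ is feasible and $\varphi=x-z$, then $\varphi$ changes by at most $c_e$ along an edge $e$. Consequently
$$|\varphi_a-\varphi_b|\le c(P)\qquad\text{for all nodes $a,b$ of a piece $P$.}\tag{4}$$

## 4 The Layering Algorithm

An example shows the role of $z$.

*Example 1.* Take the zigzag path with edges $(a_i,b_i)$ for $i\le p$ and $(a_{i+1},b_i)$ for $i<p$. A minimum-span layering $z$ puts every $a_i$ in layer 2 and every $b_i$ in layer 1, so it has $p$ nodes per layer. The layering $x$ with $a_i$ in layer $p-i+3$ and $b_i$ in layer $p-i+1$ has at most three. For $\theta$ close to 1, the vector $z+\theta(x-z)$ is still well spread out, and it has smaller span than $x$. Although $z$ is far too wide, a small step towards it is harmless and can pay for errors made in approximating $x$.

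### 4.1 Rounded Displacements

A *local solution* for an edge $e$ is an integer assignment $y^e$ to its ends, with $y^e_o=0$, that satisfies the constraints of $e$. Local solutions for different edges need not agree.

**Lemma 4.** *Let a local solution $y^e$ be given for every edge, and let $\varphi$ be a real function on $V\cup\{o\}$ with $\varphi_o=0$. Suppose that, for each $e=(u,v)$ and all $a,b\in\{o,u,v\}$, there is $\theta\in[0,1]$ with*
$$\varphi_a-\varphi_b=\theta\big((y^e-z)_a-(y^e-z)_b\big).$$
*Then $x=z+\varphi$ is feasible for (2), and $\operatorname{span}(x)\le\operatorname{span}(z)+\sum_er_e(y^e)$.*

*Proof.* The slack of a constraint of $e$ at $x$ is $1-\theta$ times its slack at $z$, plus $\theta$ times its slack at $y^e$. It is therefore nonnegative. If the constraint is tight at $z$, its slack at $x$ is at most its slack at $y^e$. Now apply (3). ∎

Put $\eta=1/(16R^5)$. A *pattern* on a set $B\ni o$ is a function $\pi:B\to\mathbb R$ with $\pi_o=0$ whose consecutive distinct values differ by powers of $1+\eta$ lying in $[1,2n]$. Since $\log n\le d\log M\le M^2$, a set of size $O(W^2)$ carries $M^{O(W^2)}$ patterns.

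For two real functions, write $\pi\approx\pi'$ if, for all $a,b$ in their common domain, $\pi_a-\pi_b$ equals $\pi'_a-\pi'_b$ times a factor in $[(1+\eta)^{-1},1+\eta]$.

**Lemma 5.** *Consider a rooted tree of bags, of depth at most $2R^2$, in which the bags containing any given node form a subtree. Suppose that each bag $B$ contains $o$ and carries a function $\pi^B$ vanishing at $o$, and that $\pi^B\approx\pi^{B'}$ for adjacent bags. Then there is a function $\varphi$ on the union of the bags, with $\varphi_o=0$, such that for every bag $B$ and all $a,b\in B$,*
$$\varphi_a-\varphi_b=\theta\,(\pi^B_a-\pi^B_b)\qquad\text{for some }\theta\in\Big[1-\frac1{4R^3},\,1\Big].$$

*Proof.* We first construct $\varphi$ from the root downwards, with factors between $(1+\eta)^{-j}$ and $(1+\eta)^j$ at depth $j$. At the root take $\varphi=\pi^B$.

At a bag $B$ of depth $j+1$, the nodes that already have values are those shared with its parent. On these nodes, $\pi^B_a\mapsto\varphi_a$ is a well-defined increasing map, and its difference quotients lie between $(1+\eta)^{-j-1}$ and $(1+\eta)^{j+1}$. Extend it to a map $\psi:\mathbb R\to\mathbb R$ by linear interpolation, with slope 1 outside the given values. Set $\varphi=\psi\circ\pi^B$ on $B$.

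Finally, multiply $\varphi$ by $(1+\eta)^{-2R^2}$. All factors are now at most 1 and at least $(1+\eta)^{-4R^2}\ge1-1/(4R^3)$. ∎

### 4.2 Certificates

Fix a non-leaf piece. Let $\Gamma$ be the bipartite graph that joins each child to its terminals in $X$. It is connected, has at most $2R$ vertices, and has maximum degree at most $k$.

For $U\subseteq X$, let $\operatorname{bd}(U)$ be the set of nodes of $U$ that share a child with a node of $X\setminus U$. Call $U$ a *front* if:

- $|\operatorname{bd}(U)|\le\omega$, where $\omega=W(k+2)$; and
- for some set $Z$ of at most $W$ vertices of $\Gamma$, no component of $\Gamma-Z$ meets both $U$ and $X\setminus U$.

The graph $\Gamma-Z$ has at most $Wk$ components. Hence there are at most $(2R+1)^W2^{Wk+W}=M^{O(W^2)}$ fronts, and they can be listed efficiently.

**Definition 2.** Let $P$ be a piece and $\pi$ a pattern on $T\cup\{o\}$. If $P$ is a leaf with edge $e$, a *certificate* for $(P,\pi)$ is a local solution $y^e$ with $y^e-z\approx\pi$. Its *price* is $r_e(y^e)$.

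Otherwise put $\xi=s/R$. A certificate for $(P,\pi)$ consists of the following data.

- **(C1)** An ordering $v_1,\dots,v_p$ of $X$ whose prefixes $U_i=\{v_1,\dots,v_i\}$ are fronts. Put $B_0=T\cup\{o\}$ and $B_i=B_0\cup\operatorname{bd}(U_{i-1})\cup\{v_i\}$. A child is *closed at step $i$* if $v_i$ is its last terminal. All its terminals then lie in $B_i$.
- **(C2)** Patterns $\pi_i$ on $B_i$, with $\pi_0=\pi$ and $\pi_i\approx\pi_{i-1}$. Writing $x^i=z+\pi_i$, we require $x^i(v_i)$ to be within distance $L+\eta c(P)$ of $[x^i(T)]$.
- **(C3)** Multiples $0\le g(v_1)\le\dots\le g(v_p)\le L$ of $\xi$, with at most $q$ nodes in each *slot* $[js,(j+1)s)$, $j\in\mathbb Z$. If an ordinary child is closed at step $i$, then $x^i-g$ must vary by at most $2\xi$ on its terminals.
- **(C4)** For each child $C$ closed at step $i$, a pattern $\pi_C\approx\pi_i$ on $T_C\cup\{o\}$ and a certificate for $(C,\pi_C)$.

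The price is the sum of the prices in (C4). A *root certificate* is a certificate for the root with any pattern.

**Lemma 6.** *We can efficiently find a root certificate of minimum price, or determine that none exists.*

*Proof.* Compute a cheapest certificate for every piece and pattern, working upwards. A leaf has at most $H^2$ local solutions.

For a non-leaf piece, the state after step $i$ records $U_i$, $v_i$, $\pi_i$, the values of $g$ on $B_i\cap U_i$, and the number of nodes placed so far in the slot of $v_i$. Since $|B_i|=O(W^2)$ and $g$ has at most $R^2+1$ possible values, there are $M^{O(W^2)}$ states.

We have $\operatorname{bd}(U_i)\subseteq B_i\cap U_i$, so every condition of step $i+1$ can be checked from two consecutive states. The step pays, for each child that it closes, the least stored price over patterns $\pi_C\approx\pi_{i+1}$. A cheapest certificate is thus a shortest path in an acyclic graph of states. The hierarchy has at most $(d+2)n$ pieces. ∎

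**Lemma 7.** *If $x^*$ is a solution, then some root certificate has price at most $\operatorname{span}(x^*)-\operatorname{span}(z)$.*

*Proof.* Take $\tilde x$ from Lemma 3 and put $\tilde\varphi=\tilde x-z$. Use the restrictions of $\tilde x$ as local solutions. By (3), their total price is $\operatorname{span}(\tilde x)-\operatorname{span}(z)$.

To obtain a pattern on a set, sort the distinct values of $\tilde\varphi$ on it and round each consecutive gap down to a power of $1+\eta$, keeping $o$ at 0. The gaps are integers in $[1,2n]$. Every difference is multiplied by a factor in $[(1+\eta)^{-1},1]$, so all the required relations $\approx$ hold.

In a non-leaf piece, order $X$ by the layering $h$ of Lemma 3. We check that each $U_i$ is a front. Put $t=h(v_i)$, and let $Z$ consist of the nodes of $X$ in layer $t$ and the children that own a node there. Then $|Z|\le W$. By (∗), no component of $\Gamma-Z$ has nodes both below and above layer $t$, so none meets both $U_i$ and its complement.

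Again by (∗), a node of $\operatorname{bd}(U_i)$ either lies in layer $t-1$ or $t$, or is a terminal of a child that owns a node in layer $t-1$. So $|\operatorname{bd}(U_i)|\le2W+Wk$, and (C1) holds.

By (4), each difference of $x^i$ is within $\eta c(P)$ of the corresponding difference of $\tilde x$. Statement 2 of Lemma 3 therefore gives (C2).

Let $g$ be $h$ rounded down to a multiple of $\xi$. No node changes its slot, so Lemma 2 gives the slot condition. On the terminals of an ordinary child $C$, the function $\tilde x-h$ is constant and $h-g$ varies by at most $\xi$. By (4) and (1), $x^i-\tilde x$ varies there by at most $\eta c(C)\le\xi$. This proves (C3). ∎

**Lemma 8.** *From a root certificate of price $\rho$ we can efficiently construct a layering that satisfies (2), has span at most $\operatorname{span}(z)+\rho$, and has $W^{O(d)}$ real and dummy nodes in each layer.*

*Proof.* *Step 1: gluing.* The bags $B_0,\dots,B_p$ of a non-leaf piece form a path. For a leaf with edge $e=(u,v)$, use its bag $T\cup\{o\}$, followed by a bag $\{o,u,v\}$ carrying $y^e-z$. Attach the first bag of each child to the bag at which that child is closed.

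A node that has left $\operatorname{bd}(U_i)$ never returns, and a child shares only its terminals with the rest of the graph. The bags containing any given node therefore form a subtree. The depth is at most $(d+1)(R+1)+2\le2R^2$.

Let $\varphi$ be given by Lemma 5, and put $x=z+\varphi$. By Lemma 4, $x$ satisfies (2) and has span at most $\operatorname{span}(z)+\rho$. In particular (4) applies. So for nodes $a,b\ne o$ in a bag $B_i$ that both belong to a piece $Q$,
$$\big|(x_a-x_b)-(x^i_a-x^i_b)\big|\le\frac{|\varphi_a-\varphi_b|}{2R^3}\le\frac{c(Q)}{2R^3}.\tag{5}$$

*Step 2: a child stays near its terminals.* We claim that every node of a child $C$ of $P$ lies within distance $4s_P$ of $[x(T_C)]$. This is trivial for a leaf.

Otherwise $C$ is ordinary. By (C2), (5) and (1), each node of $X_C$ lies within distance
$$L_C+c(C)/R^3\le2s_P$$
of $[x(T_C)]$. If $s_P=1$, then $X_C=V(C)$ and the claim follows. If $s_P\ge2$, then $s_C\le s_P/2$ because $M\ge4$. Induction applied to the children of $C$ gives the bound $2s_P+4s_C\le4s_P$.

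*Step 3: few children meet a unit interval.* Fix a non-leaf piece $P$ and a closed interval $J$ of length 1. Deleting the joints leaves at most $f+1$ components. Let $K$ be one that contains an edge. It is a connected union of at most $R$ ordinary children.

By (C3), (5) and (1), the function $x-g$ varies by at most $3\xi$ on the terminals of each of these children. Hence there is a constant $\sigma$ with $|x-g-\sigma|\le3R\xi=3s$ on $X\cap V(K)$.

Suppose that $C\subseteq K$ is a child for which $[x(V(C))]$ meets $J$. By Step 2, $[g(T_C)]$ meets the interval $J'$ obtained by extending $J-\sigma$ by $7s$ on each side. This interval has length at most $15s$, so it contains $g(v)$ for at most $16q$ nodes $v$.

Either one of those nodes is a terminal of $C$, or $C$ has terminals on both sides of $J'$. In the second case $C$ has a terminal in $\operatorname{bd}(U)$, where $U$ is the prefix of nodes below $J'$. A node belongs to at most $2W$ children. Summing over the components and adding the joints, at most
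$$\Lambda=f+(f+1)\cdot2W\,(16q+\omega)=W^{O(1)}$$
children of $P$ have ranges that meet $J$.

The hierarchy has depth at most $d+1$. Therefore $[x_v,x_u]$ meets $J$ for at most $\Lambda^{d+1}$ edges $(u,v)$ of $G$.

*Step 4: integer layers.* For $\tau\in[0,1)$, the vector $\lfloor x+\tau\rfloor$ satisfies the integer difference constraints (2). Its span, averaged over $\tau$, equals $\operatorname{span}(x)$. At most $n+1$ different vectors arise, and we take one of least span.

Every real or dummy node in layer $t$ lies on an edge whose range under $x$ meets $[t-\tau,\,t+1-\tau]$. An edge has at most one node in each layer. So every layer has at most $\Lambda^{d+1}=W^{O(d)}$ nodes.

The patterns have polynomial encoding length. The interpolations in Lemma 5 divide only by differences of the given functions, so all computed values have a common denominator of polynomial length. The construction is therefore efficient. ∎

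### 4.3 Proofs of the Theorems

For a connected graph, Lemmas 6–8 either show that there is no solution or return a layering in $\{1,\dots,H\}$. This layering respects the pins, has $W^{O(d)}$ nodes per layer, and has span no larger than that of any solution. Components with at most one edge are handled by enumeration.

*Proof of Theorem 1.* Run the procedure on every component $K$ with every height bound $h\le H$. Let $\sigma_K(h)$ be the span obtained, or $\infty$ if no layering is returned. By the usual knapsack recursion, choose heights $h_K$ that minimize $\sum_K\sigma_K(h_K)$ subject to $\sum_Kh_K\le WH$.

Suppose that the instance has a feasible layering. A component has a real or dummy node in every layer of its range, so the heights of the components sum to at most $WH$. The minimum is then at most $S$. We may therefore reject if it exceeds $S$.

Otherwise stack the chosen layerings in columns of height $H$, opening a new column whenever the next component does not fit. Any two consecutive columns hold total height greater than $H$, so at most $2W$ columns are used. Placed side by side, they form a layering with height at most $H$, span at most $S$ and width $W^{O(d)}$. ∎

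*Proof of Theorem 2.* Deleting layers without real nodes preserves the relation between $u$ and $v$, so we may still assume $H\le|V|$. If $n<W^{2d}$, add the relation to the initial linear program as a difference constraint.

Otherwise try each of the at most $H^2$ pairs of layers for $u$ and $v$ that satisfy the relation. Solve the one or two components containing these nodes with height bound $H$ and the nodes pinned, and give each its own column. Treat the remaining components as in the proof of Theorem 1. Return a result of least total span if that span is at most $S$, and reject otherwise. If a feasible layering exists, the trial that uses its layers for $u$ and $v$ succeeds. ∎

## 5 Conclusions

When all nodes and edges have width at least 1, the height and span bounds of DAG layering can be met exactly in polynomial time, at a width that depends only on the requested width. Counting dummy nodes is what makes the method work, because it turns every layer into a small separator. The argument does not cover edges of width zero.

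The result is theoretical, and the bound $W^{O(W^2)}$ is far too large for practical drawings. We do not know whether a bound polynomial in $W$ can be achieved in polynomial time while keeping both $H$ and $S$.
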